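# A Maximum Entropy Moment Filter That Converges Uniformly in Time and Dimension for Weakly Coupled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian filter becomes finite dimensional when each predicted density is replaced by a surrogate with the same power moments. In the multivariate filter of Wu and Lindquist, the number of moments is exponential in the state dimension $d$. We prove that, with the maximum entropy surrogate, a prescribed local accuracy is reached at a moment order that depends neither on $d$ nor on time. The coordinates must be bounded, possibly after a change of variables, and must be weakly coupled and separately observed. Their transition densities must be bounded below and smooth in the new state. The dynamics may be nonlinear, the coupling graph may be dense, and the observation densities are arbitrary. The filter of order $n$ keeps at most $(Cd)^n$ moments. For $n$ above a fixed threshold, its error in each coordinate is at most $Ce^{-cn}$, for all dimensions, times and observation records. The main step is a dimension-free error bound for the maximum entropy moment problem, obtained from a triangular factorization of the moment matrix. We also show that rational surrogates on the same moments, with a mismatched product numerator, need an order proportional to $d$ to be accurate for all likelihoods.

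## I. Introduction

The Bayesian filter alternates a multiplication by the likelihood with an integration against the transition density. Apart from a few special models, the resulting densities leave every finite dimensional family, and an implementation has to approximate them at each step. It then has to be shown that the errors do not grow with time or with the dimension of the state.

One approach represents the density by samples. Rebeschini and van Handel [2], [3] proved that a block particle filter has local errors uniform in time and dimension for weakly coupled systems on a graph. Its bias is small away from the block boundaries. More recent results in high dimension concern localized ensemble Kalman filters, with a bias proportional to the coupling [4], and mean-field approximations [5].

A second approach propagates moments, and goes back to Kushner [6]. When the density is reconstructed by maximum entropy, one obtains the assumed density filter, which is closely related to the projection filter [7] and remains in use [8]. Wu and Lindquist [1] formulated a general multivariate scheme in which any density surrogate with the correct power moments may be used. They chose a rational surrogate $\theta/Q$ and kept all $(2n+1)^d$ moments of degree at most $2n$ in each variable. One of their motives was to avoid the growth of particle numbers with dimension, but this count is also exponential.

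Less is known about errors in the second approach. Boyen and Koller [9] obtained time-uniform bounds under the hypothesis that each projection makes a small error. Zhao and Sarmavuori [10] proved convergence of a quadrature-based moment filter at fixed time and dimension. The Fourier recursion of [11] has time-uniform bounds with a constant that depends on the dimension. For the maximum entropy reconstruction itself, error bounds are known on an interval [12] and on a torus of fixed dimension [13].

In this paper we prove that, for weakly coupled systems with bounded coordinates, positive smooth transition densities and separate observations of the coordinates, the maximum entropy filter converges exponentially in its order, uniformly in time and dimension. To our knowledge, this is the first such result for an assumed density filter of a nonlinear system. Nothing is assumed about the projection error.

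The difficulty lies in the projection. To control the Lagrange multipliers, one must invert a truncated moment matrix in a norm that measures the error per coordinate. At fixed coupling this matrix is no longer close to the identity when the order is large, so a Neumann series is not available. For Toeplitz matrices, Baxter [14] controlled finite sections by spectral factorization. We use a triangular factorization with respect to the moment order, constructed by a Toda flow [15], [16], and show that its factors preserve locality with constants independent of order and dimension.

Section II formulates the problem and states the main results. Section III treats the existence of the surrogate. Section IV contains the factorization and the error bound for the surrogate, and Section V applies them to the filter. Section VI compares rational and exponential surrogates. Section VII gives examples, including heavy-tailed systems on $\mathbb R^d$. No theorem of [1] is used in the proofs.

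## II. Problem formulation

Let $\lambda$ be a probability measure with support $\mathbb X\subset[-1,1]$. We assume that, for some $C_0$ and some integer $q\ge1$,

$$\sup_{\mathbb X}|f|\le C_0D^q\|f\|_{L^2(\lambda)}\quad\text{for all polynomials $f$ of degree less than $D$.}\tag{1}$$

By Markov's inequality, (1) holds if $\lambda(I)\ge c|I|^q$ for all intervals $I\subset[-1,1]$. It also holds if $\mathbb X$ is finite. Put $s=2q+1$, so that $s=3$ for the uniform measure. The $C^s$ norms below are taken on $[-1,1]$. All densities are with respect to $\lambda$ or $\lambda^d$.

The state $x_t\in\mathbb X^d$ is a Markov chain with transition density

$$p_t(x,z)=\prod_{i=1}^d k_{t,i}(x_i,z_i)\,\exp\sum_e u_{t,e}(x,z).\tag{2}$$

Each $k_{t,i}$ is a transition density for one coordinate. The coupling terms $u_{t,e}$ form a countable family. Each has a support $A_e\subset\{1,\dots,d\}$, and depends only on $(x_j)_{j\in A_e}$ and on one variable $z_i$ with $i\in A_e$. We make the following assumptions for all $t$.

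**(A1)** The initial density is $\rho_0=\prod_i\rho_{0,i}$. The functions $\log\rho_{0,i}$ and $\log k_{t,i}(x_i,\cdot)$ have $C^s$ norm at most $M$.

**(A2)** For every coordinate $j$,

$$\sum_{e:\,j\in A_e}K^{|A_e|}\sup_x\|u_{t,e}(x,\cdot)\|_{C^s}\le1 .$$

**(A3)** The likelihood of the observation at time $t$ is $\prod_i\ell_{t,i}(x_i)$, where $\ell_{t,i}\ge0$ and $0<\int\ell_{t,i}\,d\lambda<\infty$.

The constant $M$ is arbitrary, so a coordinate may depend strongly on its own past. The constant $K$ will be large, which makes the coupling weak. Only measurability is required in the variable $x$.

Let $\rho_t$ be the density of $x_t$ given the observations before time $t$. The measurement update and the time update are

$$\rho_t^+\propto\rho_t\prod_i\ell_{t,i},\qquad \rho_{t+1}(z)=\int p_t(x,z)\rho_t^+(x)\,\lambda^d(dx).\tag{3}$$

Fix an integer $m\ge2$. Let $\operatorname{lev}(k)=\lceil\log_m(k+1)\rceil$ be the number of digits of $k$ in base $m$, and put

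$$\mathcal J_n=\Big\{\kappa\in\mathbb N_0^d:\ \sum_i\operatorname{lev}(\kappa_i)\le n\Big\},\qquad V_n=\operatorname{span}\{x^\kappa:\kappa\in\mathcal J_n\}.\tag{4}$$

Polynomials are regarded as functions on $\mathbb X^d$. Each monomial in (4) involves at most $n$ coordinates, and

$$|\mathcal J_n|\le\binom{d+n}{n}m^n\le\big(m(d+1)\big)^n .$$

**Definition II.1.** The *entropy surrogate* of order $n$ of a density $\rho$ is the density of largest entropy, relative to $\lambda^d$, among those with the same moments as $\rho$ for all $\kappa\in\mathcal J_n$.

Inserting this surrogate into the scheme of [1] gives the following filter.

> **Algorithm 1.** Start from $\hat\rho_0=\rho_0$. At time $t$:
>
> 1. Form $\hat\rho_t^+\propto\hat\rho_t\prod_i\ell_{t,i}$.
> 2. Compute the moments, indexed by $\mathcal J_n$, of the time update of $\hat\rho_t^+$.
> 3. Let $\hat\rho_{t+1}$ be the entropy surrogate with these moments.

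Write $\operatorname{osc}_i f$ for the largest change of $f$ when only $x_i$ is changed.

**Theorem II.2.** *Fix $\lambda$ satisfying (1), and fix $M$. For every sufficiently large $m$ there are positive constants $K,n_0,C,c$, depending only on $\lambda,M,m$, with the following property. Under (A1)–(A3), for all $d\ge1$, $t\ge0$ and $n\ge n_0$,*

$$\max_i\ \operatorname{osc}_i\log\frac{\hat\rho_t}{\rho_t}\le Ce^{-cn}.\tag{5}$$

*Moreover $\mathbb{KL}(\rho_t\|\hat\rho_t)\le Cde^{-cn}$, and the marginals of $\rho_t$ and $\hat\rho_t$ on any set $J$ of coordinates differ by at most $C|J|e^{-cn}$ in total variation. The last two bounds also hold for $\rho_t^+$ and $\hat\rho_t^+$.*

Thus order $O(\log(1/\varepsilon))$ gives accuracy $\varepsilon$ in every coordinate. When the data are analytic and all dependence on the previous state is weak, the usual moments of bounded total degree can be used.

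**Theorem II.3.** *Suppose that $k_{t,i}(x_i,z_i)$ does not depend on $x_i$. In (A1) and (A2), replace the $C^s$ norm by the supremum norm of a holomorphic extension to a fixed complex neighbourhood $\Omega$ of $[-1,1]$. Then the conclusions of Theorem II.2 hold for $\mathcal J_n=\{\kappa:\sum_i\kappa_i\le n\}$, with $K,n_0,C,c$ depending only on $\lambda,M,\Omega$.*

## III. The multidimensional moment problem and the existence of the surrogate

Existence is classical. We record it in the form needed for a continuation argument.

**Lemma III.1.** *Let $\varphi,\psi$ be positive functions with bounded logarithms. There is a unique $v\in V_n$ such that*

$$\int fe^{v}\varphi\,d\lambda^d=\int f\psi\,d\lambda^d\qquad\text{for all }f\in V_n.$$

*If $\log\varphi$ and $\log\psi$ depend affinely on a real parameter, then $v$ depends smoothly on it.*

*Proof.* These equations characterize the stationary points of $v\mapsto\int(e^v\varphi-v\psi)\,d\lambda^d$. The integrand is at least $c|v|-C$ for some $c>0$, so the functional is coercive on $V_n$. Its Hessian is positive definite. Hence it has a unique stationary point, and the implicit function theorem gives smoothness. ∎

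Take $\varphi=1$ and let $\psi$ be a density. Every density $\rho$ with the moments of $\psi$ satisfies

$$\int\rho\log\rho\,d\lambda^d=\mathbb{KL}(\rho\|e^v)+\int v\psi\,d\lambda^d.$$

Therefore $e^v$ is the entropy surrogate of $\psi$. The time update in (3) always has a bounded logarithm, so Algorithm 1 is well defined.

## IV. Parametrization of the density surrogate by local potentials

### A. Graded norms

Fix a product density $\theta=\prod_i\theta_i$ with bounded logarithm. Let $\mathcal P_j$ be the space of univariate polynomials of degree less than $m^j$. In the total degree case, let it be the space of those of degree at most $j$. In both cases $\mathcal P_0$ consists of the constants and $\mathcal P_j\mathcal P_k\subset\mathcal P_{j+k}$.

For each coordinate put $\mathcal H_0=\mathcal P_0$ and $\mathcal H_j=\mathcal P_j\ominus\mathcal P_{j-1}$ in $L^2(\theta_i)$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal H_j$.

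**Definition IV.1.** Norms $|\cdot|$ on the spaces $\mathcal H_j$ are *admissible* if $|1|=1$ and, for $f\in\mathcal H_j$ and $g\in\mathcal H_k$,

$$\|f\|_\infty\le|f|,\qquad\sum_l|\Pi_l(fg)|\le|f|\,|g| .$$

Fix admissible norms. For $\alpha\in\mathbb N_0^d$, give $\mathcal H_\alpha=\bigotimes_i\mathcal H_{\alpha_i}$ the projective tensor norm. This is the infimum of $\sum_r\prod_i|f_{r,i}|$ over all representations $\sum_r\bigotimes_i f_{r,i}$. The *grade* of $\mathcal H_\alpha$ is $|\alpha|=\sum_i\alpha_i$. For $\Phi=\sum_\alpha\Phi_\alpha$ with $\Phi_\alpha\in\mathcal H_\alpha$, and for $a\ge0$, define

$$|\Phi|_a=\sum_\alpha e^{a|\alpha|}|\Phi_\alpha|,\qquad \|\Phi\|_a=\max_i\sum_{\alpha:\,\alpha_i>0}e^{a|\alpha|}|\Phi_\alpha| .\tag{6}$$

The first norm is submultiplicative, as one checks on elementary tensors. The second is a seminorm that ignores constants and measures size per coordinate. In particular $\operatorname{osc}_i\Phi\le2\|\Phi\|_0$.

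Let $\mathcal B$ be the Banach algebra of functions with $|\Phi|_0<\infty$. Let $\mathcal B_A$ be the subalgebra of functions of the coordinates in $A$. We have $V_n=\bigoplus_{|\alpha|\le n}\mathcal H_\alpha$. The orthogonal projection $P$ of $L^2(\theta)$ onto $V_n$ deletes the grades above $n$. Hence $\theta e^\Lambda$ and $\theta e^\Psi$ have the same moments on $\mathcal J_n$ exactly when

$$Pe^\Lambda=Pe^\Psi.\tag{7}$$

### B. A triangular factorization of the moment matrix

Call an operator on $\mathcal B$ *raising* if it maps each $\mathcal H_\alpha$ into the grades at least $|\alpha|$. Call it *lowering* if it maps each $\mathcal H_\alpha$ into the grades strictly less than $|\alpha|$. Each class is a closed algebra. A raising operator $B$ satisfies $PB=PBP$, and a lowering operator annihilates the function $1$.

Every bounded operator splits as $X=X^++X^-$ into raising and lowering parts. Since $\mathcal B$ is an $\ell^1$ sum of the $\mathcal H_\alpha$, we have $\|X^\pm\|\le\|X\|$.

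An operator on $\mathcal B_A$ extends to $\mathcal B$, with the same norm, by acting as the identity on the other coordinates. This extension commutes with the splitting, because the grade is a sum over the coordinates.

A *local family* $X$ consists of bounded operators $X_A$ on $\mathcal B_A$, one for each nonempty $A$. It represents the operator $\sum_AX_A$. Put

$$[\![X]\!]_b=\max_i\sum_{A\ni i}e^{b|A|}\|X_A\| .$$

Multiplication by $\Phi-\Phi_0$ is represented by a family with $[\![\,\cdot\,]\!]_b\le\|\Phi\|_b$. In the other direction,

$$\|X1\|_0\le[\![X]\!]_0 .\tag{8}$$

Operators on disjoint sets commute, so a commutator is represented by the family

$$[X,Y]_E=\sum_{A\cup A'=E,\ A\cap A'\ne\emptyset}[X_A,Y_{A'}].\tag{9}$$

**Lemma IV.2 (Factorization).** *Let $a>0$ and $\|\Lambda\|_a<a/16$. Multiplication by $e^\Lambda$ factors as $BU$, where $B^{\pm1}$ are raising and $U^{\pm1}-I$ are lowering. Let $S$ be one of $B^{\pm1},U^{\pm1}$, and let $a/8\le b\le a/2$. Then, for every local family $Z$, the operator $SZS^{-1}$ is represented by a family with*

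$$[\![SZS^{-1}]\!]_{b-a/8}\le e^{1/(2e)}[\![Z]\!]_b .\tag{10}$$

*Proof.* Consider the equation for local families

$$\dot Y=[Y,Y^+],\tag{11}$$

where $Y(0)$ represents multiplication by $\Lambda-\Lambda_0$. This is a quadratic equation in a Banach space, so it has a solution as long as the solution stays bounded. We bound it by letting the exponent in the norm decrease, a standard device for local operators; see, for example, [17].

Put $b(\tau)=a(1-\tau/4)$ and

$$y_i=\sum_{A\ni i}e^{b(\tau)|A|}\|Y_A\|,\qquad \tilde y_i=\sum_{A\ni i}|A|e^{b(\tau)|A|}\|Y_A\| .$$

In a term of (9) with $i\in E$, one of the two sets contains $i$, and the other contains one of the points of that set. Each commutator has norm at most twice the product of the norms. The upper right derivative of $y_i$ therefore satisfies

$$D^+y_i\le\Big(-\frac a4+4\max_jy_j\Big)\tilde y_i .$$

Initially $\max_jy_j<a/16$, and no $y_i$ increases while this holds. Hence (11) has a solution on $[0,1]$, and

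$$[\![Y^\pm(\tau)]\!]_{3a/4}\le a/16.\tag{12}$$

Now solve $\dot B=BY^+$ and $\dot U=Y^-U$ with $B(0)=U(0)=I$. These operators and their inverses have the stated triangular form. By (11), $Y=B^{-1}Y(0)B$. Therefore

$$\frac{d}{d\tau}(BU)=BYU=Y(0)BU,$$

and $B(1)U(1)=e^{\Lambda-\Lambda_0}$. We absorb the scalar $e^{\Lambda_0}$ into $B(1)$.

Each of the four conjugations is obtained by solving $\dot Z=\pm[H,Z]$ for unit time. Here $H$ is $Y^+$ or $Y^-$, run forwards or backwards. By (12),

$$\sum_{A\ni i}|A|e^{a|A|/2}\|H_A\|\le\frac4{ea}\cdot\frac a{16}=\frac1{4e}.$$

Define $z_i,\tilde z_i$ from $Z$ as above, with exponent $b-a\tau/8$. Separate the terms in which $i$ lies in the set of $Z$ from those in which it lies in the set of $H$. This gives

$$D^+z_i\le\Big(-\frac a8+2\cdot\frac a{16}\Big)\tilde z_i+\frac1{2e}\max_jz_j .$$

The first term vanishes, and Gronwall's inequality proves (10). ∎

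The next lemma bounds the solution of the linearized moment equations. Its constant depends neither on $n$ nor on $d$.

**Lemma IV.3.** *Suppose that $\|\Lambda\|_a,\|\Psi\|_a<a/16$ and that (7) holds. Let $R\in\mathcal B$ have zero constant term. The unique $v\in V_n$ with $P(e^\Lambda v)=P(e^\Psi R)$ satisfies*

$$\|v\|_0\le3\|R\|_a .$$

*Proof.* The solution exists and is unique because the moment matrix is positive definite. Factor $e^\Lambda=BU$ and $e^\Psi=B'U'$, and put $W=B^{-1}B'$. Both $U$ and $U'$ preserve $V_n$ and fix $1$. Applying $PB^{-1}=PB^{-1}P$ to the equation for $v$, and to (7), gives

$$Uv=PWU'R,\qquad PW1=1.\tag{13}$$

Let $X=U'RU'^{-1}$, where $R$ acts by multiplication. Then $U'R=X1=X^+1$. The operator $Z=WX^+W^{-1}$ is raising, so (13) gives

$$Uv=PZW1=PZPW1=PZ1 .$$

Let $P_A$ delete the grades above $n$ in $\mathcal B_A$, and put $\tilde Z_A=P_AZ_A$. Then $\|\tilde Z_A\|\le\|Z_A\|$ and $\tilde Z1=PZ1$. Consequently

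$$v=(U^{-1}\tilde ZU)1 .$$

This family was obtained from $R$ by two truncations and four conjugations, namely by $U'$, $B'$, $B^{-1}$ and $U^{-1}$. The truncations do not increase the norms. Apply (10) four times, starting from $b=a/2$, and then (8). We obtain $\|v\|_0\le e^{2/e}\|R\|_{a/2}\le3\|R\|_a$. ∎

### C. The error of the surrogate

**Theorem IV.4.** *Let $\theta e^\Psi$ be a density, with $\Psi,\log\theta\in\mathcal B$. Put*

$$\Delta=\|\Psi-P\Psi\|_a+\|\log\theta-P\log\theta\|_a,$$

*and suppose that*

$$\|\Psi\|_a+4e^{an}\Delta<a/16.\tag{14}$$

*Then the entropy surrogate of order $n$ of $\theta e^\Psi$ is $\theta e^\Lambda$, where*

$$\|\Lambda-\Psi\|_0\le4\Delta,\qquad\|\Lambda-\Psi\|_a\le4e^{an}\Delta .$$

*Proof.* Put $R=\Psi-P\Psi$ and $R'=\log\theta-P\log\theta$. For $0\le\tau\le1$ let $\Psi_\tau=P\Psi+\tau R$. By Lemma III.1 there is a smooth path $v_\tau\in V_n$ such that $\Lambda_\tau=v_\tau-\tau R'$ satisfies $Pe^{\Lambda_\tau}=Pe^{\Psi_\tau}$.

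At $\tau=0$ we have $v_\tau=P\Psi$. At $\tau=1$ the density $\theta e^{\Lambda_\tau}=\exp(v_\tau+P\log\theta)$ is the entropy surrogate. Differentiation gives

$$P(e^{\Lambda_\tau}\dot v_\tau)=P(e^{\Psi_\tau}R)+P(e^{\Lambda_\tau}R').$$

We have $\|\Psi_\tau\|_a\le\|\Psi\|_a<a/16$. As long as $\|\Lambda_\tau\|_a<a/16$, Lemma IV.3 applies to each term on the right, and gives $\|\dot v_\tau\|_0\le3\Delta$. Since $\dot v_\tau$ has grades at most $n$, also $\|\dot v_\tau\|_a\le3e^{an}\Delta$.

It follows that $\|\Lambda_\tau\|_a\le\|\Psi\|_a+4e^{an}\Delta$. By (14) and continuity, this bound holds on all of $[0,1]$. Both assertions now follow from

$$\Lambda-\Psi=\int_0^1\dot v_\tau\,d\tau-R-R' .\qquad∎$$

For binary variables, the theorem gives a convergence result with explicit constants for the maximum entropy hierarchy of Amari [18] and Schneidman et al. [19].

**Corollary IV.5.** *Let $\rho\propto\exp\sum_AJ_A\prod_{i\in A}x_i$ on $\{-1,1\}^d$, and suppose that $\sum_{A\ni i}e^{2|A|}|J_A|\le1/30$ for every $i$. Let $J_A^{(n)}$ be the couplings of the maximum entropy law with the same marginals as $\rho$ on all sets of at most $n$ coordinates. Then, for all $d$ and $n$,*

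$$\max_i\sum_{A\ni i}|J_A^{(n)}-J_A|\le e^{-n}.$$

*Proof.* Take $\lambda$ uniform, $\theta=1$, $a=1$, and give the function $x_i$ norm one. These norms are admissible because $x_i^2=1$. We have $\|\Psi\|_1\le1/(30e)$ and $\Delta\le e^{-n-1}/30$. Condition (14) follows from $5/(30e)<1/16$. ∎

## V. Error analysis of the filter

### A. The uncoupled filter and the choice of norms

Let $\theta_t=\prod_i\theta_{t,i}$ be the prior densities obtained from (3), with the same likelihoods, when all $u_{t,e}$ are set to zero. They are used only in the proof.

Fix one step, omit $t$, and mark objects at time $t+1$ by a prime. Let $\pi_i$ be the probability measure proportional to $\ell_i\theta_i\,d\lambda$. Then

$$\theta_i'(z)=\int k_i(x,z)\,\pi_i(dx).$$

Define the backward kernel by

$$r_i(x,z)=\frac{k_i(x,z)}{\theta_i'(z)},\qquad T_if(z)=\int f(x)r_i(x,z)\,\pi_i(dx).$$

By (A1), there is $M_1\ge1$, depending only on $M$ and $s$, such that at all times

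$$e^{-M}\le\theta_i\le e^M,\qquad\|\log\theta_i\|_{C^s}\le M_1,\qquad\|r_i(x,\cdot)\|_{C^s}\le M_1.\tag{15}$$

Also $T_i1=1$ and $r_i\ge e^{-2M}$. Hence

$$\operatorname{osc}T_if\le(1-e^{-2M})\operatorname{osc}f.\tag{16}$$

**Lemma V.1.** *There is $\gamma\in(0,1]$ such that, for all sufficiently large $m$, admissible norms can be chosen for every $t$ and $i$ so that*

$$|h|_\gamma\le C_1\|h\|_{C^s},\qquad |T_if|_\gamma\le|f|_0 .\tag{17}$$

*In the second inequality, the norm on the left is that of time $t+1$. The constant $C_1\ge1$ depends only on $\lambda,M,m$.*

*Proof.* Put $C_2=2C_0e^{M/2}$ and $w=2C_2m^{2q}$. Write $\|\cdot\|_{L^2}$ for the norm of $L^2(\theta_i)$. By (1), $\operatorname{osc}f\le C_2m^{qj}\|f\|_{L^2}$ on $\mathcal P_j$. Define

$$|f|=w\operatorname{osc}f\ \text{ on }\mathcal H_1,\qquad |f|=wC_2m^{qj}\|f\|_{L^2}\ \text{ on }\mathcal H_j,\ j\ge2 .$$

For $f\in\mathcal H_j$ with $j\ge1$, the mean of $f$ is zero, so

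$$\|f\|_\infty\le\operatorname{osc}f\le\frac{|f|}w,\qquad\|f\|_{L^2}\le\frac{|f|}{wm^{q(j-1)}}.\tag{18}$$

Also $|\Pi_lh|\le wC_2m^{ql}\|h\|_{L^2}$ for all $h$ and $l$. If $f\in\mathcal H_j$, $g\in\mathcal H_k$ and $1\le j\le k$, then $fg\in\mathcal P_{k+1}$. Therefore

$$\sum_l|\Pi_l(fg)|\le2wC_2m^{q(k+1)}\|f\|_\infty\|g\|_{L^2}\le\frac{2C_2m^{2q}}w|f||g|=|f||g| .$$

Thus the norms are admissible.

By Jackson's theorem, a function $h\in C^s$ is within $C_sD^{-s}\|h\|_{C^s}$, uniformly, of a polynomial of degree less than $D$. Since $s=2q+1$, this gives

$$|\Pi_lh|\le wC_2C_s\,m^{-(l-1)}\|h\|_{C^s},\qquad l\ge2.$$

Moreover $\operatorname{osc}\Pi_1h\le\operatorname{osc}h+w^{-1}\sum_{l\ge2}|\Pi_lh|$. For $\gamma\le1$ and $m\ge6$, summation yields

$$|h|_\gamma\le\|h\|_\infty+e^\gamma w\operatorname{osc}h+\frac{C'w}m\|h\|_{C^s},\tag{19}$$

where $C'$ does not depend on $m$. This proves the first inequality in (17).

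Now apply (19) at time $t+1$ to $h=T_if$, with $f\in\mathcal H_j$ and $j\ge1$. By (15), (16) and (18),

$$|T_if|_\gamma\le\Big(\frac1w+e^\gamma(1-e^{-2M})+\frac{C'M_1}m\Big)|f| .$$

Choose $\gamma$ so that the middle term is less than one. For large $m$ the whole factor is at most one. Since $T_i1=1$, the second inequality follows. ∎

### B. The exact update

If the prior is proportional to $\theta e^\Phi$, then (3) produces a density proportional to $\theta'e^{F(\Phi)}$. Here $u=\sum_eu_e$ and

$$F(\Phi)=\log Te^{\Phi+u},\qquad T\varphi(z)=\int\varphi(x,z)\prod_ir_i(x_i,z_i)\,\pi_i(dx_i).$$

For each $z$, the functional $T$ is the expectation under a product measure. Put

$$a=\gamma/3,\qquad\eta=a(1-e^{-a})/16.$$

The following lemma shows that the update improves the exponent from $a$ to $3a$. Its proof is a cluster expansion of a standard kind.

**Lemma V.2.** *The constant $K$ can be chosen, depending only on $\gamma,C_1,M_1$, so that whenever $\|\Phi\|_a,\|\tilde\Phi\|_a\le\eta$, we have $F(\Phi)\in\mathcal B'$ and*

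$$\|F(\Phi)\|_{3a}\le e^{3a/2}\eta,\qquad\|F(\Phi)-F(\tilde\Phi)\|_{3a}\le e^a\|\Phi-\tilde\Phi\|_a .\tag{20}$$

*Proof.* We may drop the constant terms of $\Phi$ and $\tilde\Phi$. Call a *term* either a function $\Phi_\alpha\in\mathcal H_\alpha$, with support $\{i:\alpha_i>0\}$, or one of the $u_e$. Assign the costs

$$c(\Phi_\alpha)=|\Phi_\alpha|,\qquad c(u_e)=(C_1M_1)^{|A_e|}C_1\sup_x\|u_e(x,\cdot)\|_{C^s}.$$

We first show that any terms $\varphi_1,\dots,\varphi_N$ satisfy

$$|T(\varphi_1\cdots\varphi_N)|_\gamma\le c(\varphi_1)\cdots c(\varphi_N).\tag{21}$$

It suffices to treat elementary tensors $\Phi_\alpha$. Let $E$ be the union of the supports of the $u_e$ that occur. Integrate first over the coordinates outside $E$, using the second inequality in (17).

Now fix the $x_i$ with $i\in E$. The tensor factors at these coordinates are numbers bounded by their norms. The functions $r_i(x_i,\cdot)$ and $u_e(x,\cdot)$ are bounded by the first inequality in (17). Submultiplicativity, followed by integration against the $\pi_i$ with $i\in E$, proves (21).

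Let $H$ be the graph on $\{1,\dots,N\}$ joining terms whose supports meet, and let $\operatorname{ST}(H)$ be its number of spanning trees. We use the following fact from [20, Ch. 9]. The joint cumulant of the terms is a linear combination of the products $\prod_IT(\prod_{l\in I}\varphi_l)$, where $I$ runs over the blocks of a partition. The coefficients depend only on $H$, and their absolute values sum to at most $2^{N-1}\operatorname{ST}(H)$. Together with (21), this gives

$$|\operatorname{cum}(\varphi_1,\dots,\varphi_N)|_\gamma\le2^{N-1}\operatorname{ST}(H)\prod_lc(\varphi_l).\tag{22}$$

The cumulant depends only on the $z_i$ in the union of the supports.

The *size* of a family of terms is $\max_j\sum e^{a|A|}c(\varphi)$, where the sum is over the terms whose support $A$ contains $j$. Take $N$ families, of sizes $\eta_1,\dots,\eta_N$. Let $G_N$ be $1/N!$ times the sum of the cumulants with one term from each family.

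To estimate $\|G_N\|_\gamma$ at coordinate $i$, root each spanning tree in (22) at a term whose support contains $i$, and sum from the leaves. The support of a child must contain one of the $|A|$ points in the support of its parent. Since $|A|^k\le k!\,a^{-k}e^{a|A|}$, a vertex $l$ with $k_l$ children contributes at most $k_l!\,a^{-k_l}\eta_l$.

There are $(N-1)!/\prod_lk_l!$ rooted trees with given numbers of children. There are at most $4^{N-1}$ choices of these numbers, since they sum to $N-1$. Thus

$$\|G_N\|_\gamma\le\frac1N\Big(\frac8a\Big)^{N-1}\eta_1\cdots\eta_N.\tag{23}$$

The same argument bounds $|G_N|_\gamma$ by $d$ times the right side.

The family $\Phi$ has size at most $\|\Phi\|_a$. By (A2), for large $K$ the family $u$ has size at most $e^aC_1^2M_1/K$. Choose $K$ so that this is at most $(e^{a/2}-1)\eta$. Then $\Phi+u$ has size at most $e^{a/2}\eta\le2\eta$.

Take all $N$ families equal to $\Phi+u$. The series $\sum_N\zeta^NG_N$ converges in $\mathcal B'$ on a disc of radius greater than one, because $16\eta/a=1-e^{-a}$. It is the Taylor series of $\log Te^{\zeta(\Phi+u)}$, so its value at $\zeta=1$ is $F(\Phi)$. Summing (23) gives the first inequality in (20).

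For the second, replace $\Phi$ by $\tilde\Phi$ in one argument of $G_N$ at a time. By multilinearity and (23), the total change is at most $(1-e^{-a})^{N-1}\|\Phi-\tilde\Phi\|_a$. Summing over $N$ completes the proof. ∎

### C. Propagation of the error

*Proof of Theorem II.2.* Write $\rho_t=\theta_te^{\Phi^t}$ and $\hat\rho_t=\theta_te^{\Lambda^t}$. Both potentials vanish at $t=0$. We prove by induction that $\|\Phi^t\|_a,\|\Lambda^t\|_a\le\eta$.

Up to constants, $\Phi^{t+1}=F(\Phi^t)$, and the density in Step 2 of Algorithm 1 has potential $\Psi=F(\Lambda^t)$. The seminorms in (6) involve only grades at least one, so $\|\cdot\|_a\le e^{-2a}\|\cdot\|_{3a}$. Lemma V.2 therefore gives

$$\|\Phi^{t+1}\|_a,\ \|\Psi\|_a\le e^{-a/2}\eta,\qquad\|\Psi-\Phi^{t+1}\|_a\le e^{-a}\|\Lambda^t-\Phi^t\|_a .$$

By (15), (17) and (20), the quantity $\Delta$ of Theorem IV.4 satisfies

$$\Delta\le e^{-2an}\big(\|\Psi\|_{3a}+\|\log\theta_{t+1}\|_{3a}\big)\le C_3e^{-2an},$$

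where $C_3=e^{3a/2}\eta+C_1M_1$. Choose $n_0$ so that $4C_3e^{-an_0}\le(1-e^{-a/2})\eta$. For $n\ge n_0$, the left side of (14) is at most $\eta<a/16$.

Theorem IV.4 now gives $\|\Lambda^{t+1}\|_a\le\eta$, which completes the induction. It also gives

$$\|\Lambda^{t+1}-\Phi^{t+1}\|_a\le e^{-a}\|\Lambda^t-\Phi^t\|_a+4C_3e^{-an}.$$

Hence

$$\sup_t\|\Lambda^t-\Phi^t\|_a\le\frac{4C_3}{1-e^{-a}}\,e^{-an},$$

which proves (5).

Changing the coordinates one at a time shows that the total oscillation of $\Lambda^t-\Phi^t$ is at most $Cde^{-cn}$. This bounds the Kullback–Leibler distance. The measurement update changes the logarithm of the density ratio only by a constant, so the same bound holds for the posteriors.

For the marginals we use Dobrushin's comparison theorem [21, Thm. 8.20] in the following form. Suppose that changing $x_j$ changes the conditional law of $x_i$ under a measure $\mu$ by at most $C_{ij}$ in total variation, and that $\max_i\sum_jC_{ij}\le1/2$. If the one-coordinate conditional laws of $\mu$ and $\hat\mu$ differ by at most $\delta$, then their marginals on $J$ differ by at most $2|J|\delta$.

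Both $\rho_t$ and $\rho_t^+$ are product measures multiplied by $e^{\Phi^t}$ and normalized. The total variation distance between two densities is at most the oscillation of their logarithmic ratio. So in both cases

$$\sum_jC_{ij}\le4\sum_{\alpha:\,\alpha_i>0}|\alpha|\,|\Phi^t_\alpha|\le\frac{4\eta}{ea}<\frac12,$$

and (5) permits $\delta=Ce^{-cn}$. ∎

*Proof of Theorem II.3.* Only Lemma V.1 has to be replaced. By (1), there is $C_4\ge1$ such that $\|f\|_\infty\le C_4j^q\|f\|_{L^2}$ on $\mathcal H_j$ for $j\ge1$. On these spaces put

$$|f|=wj^{q+1}\|f\|_{L^2},\qquad w=3\cdot2^{q+1}C_4.$$

Let $f\in\mathcal H_j$ and $g\in\mathcal H_k$, with $1\le j\le k$. By orthogonality, $\Pi_l(fg)=0$ unless $|l-k|\le j$. Hence

$$\sum_l|\Pi_l(fg)|\le3j\,w(2k)^{q+1}C_4j^q\|f\|_{L^2}\|g\|_{L^2}=|f||g|,$$

and the norms are admissible.

Bounded holomorphic functions on $\Omega$ are approximated by polynomials at a geometric rate. This gives the first inequality in (17) for some $\gamma\in(0,1]$, with the norm on $\Omega$ in place of the $C^s$ norm. Since $k_i$ does not depend on $x_i$, we have $\theta_i'=k_i$ and $r_i=1$. Thus (15) holds in the new norm. Finally $T_if$ is a constant bounded by $\|f\|_\infty$, which gives the second inequality in (17). The rest of the proof is unchanged. ∎

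## VI. Rational vs exponential: a discussion

The surrogate of [1] arises from minimizing $\mathbb{KL}(\theta\|\rho)$ over $\rho$, and has the form $\theta/Q$. The entropy surrogate minimizes the divergence with its arguments in the opposite order. With only polynomially many moments this choice matters, even when the coordinates are independent.

**Proposition VI.1.** *Let $\lambda$ be uniform on $[-1,1]$, and let $\mathcal J_n$ be given by (4). Let $\rho=\prod_i\rho_*(x_i)$ and $\theta=\prod_i\theta_*(x_i)$, where $\rho_*\ne\theta_*$ are positive continuous densities. There are $c,\delta>0$, depending only on $\rho_*,\theta_*,m$, with the following property. Suppose that $1\le n\le cd$, that $Q\in V_n$ is positive, and that $\theta/Q$ has the moments of $\rho$ on $\mathcal J_n$. Then, for some likelihood satisfying (A3), the posteriors of $\rho$ and $\theta/Q$ have one-coordinate marginals at total variation distance at least $\delta$.*

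*Proof.* Moment matching gives $\int Q\rho\,d\lambda^d=1$. By (1), the orthonormal polynomial of degree $k$ for $\rho_*$ is bounded by $(Cm)^{\operatorname{lev}(k)}$, for some $C\ge1$. Expand $Q$ in products of these polynomials and apply the Cauchy–Schwarz inequality. With $S=|\mathcal J_n|(Cm)^{2n}$, we get

$$(\sup Q)^2\le S\int Q^2\rho\,d\lambda^d\le S\sup Q .$$

Put $\chi=\log\int\theta_*^2/\rho_*\,d\lambda$, which is positive. Since $S\le(eC^2m^3(d+n)/n)^n$, we have $\sup Q\le e^{\chi d/2}$ when $c$ is small.

Let $h=\log(\theta_*/\rho_*)$, and consider the likelihoods $\exp(\tau\sum_ih(x_i))$ for $0\le\tau\le1$. Let $L(\tau)$ and $\hat L(\tau)$ be the logarithms of their integrals against $\rho$ and $\theta/Q$. Then

$$L(0)=\hat L(0)=L(1)=0,\qquad\hat L(1)\ge\chi d-\log\sup Q\ge\chi d/2 .$$

For some $\tau$ we therefore have $\hat L'(\tau)-L'(\tau)\ge\chi d/2$. These derivatives are the posterior means of $\sum_ih(x_i)$. So for some $i$ the posterior means of $h(x_i)$ differ by at least $\chi/2$. Take $\delta=\chi/(2\operatorname{osc}h)$. ∎

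Thus moment matching alone does not imply Theorem II.2. A denominator of low order cannot correct the numerator by the factor $e^{cd}$ that is needed.

## VII. Examples

### A. Sparse networks and finite alphabets

Suppose that $p_t(x,z)=\prod_ip_{t,i}(x,z_i)$, where $p_{t,i}$ depends on a set of at most $D$ old coordinates that includes $x_i$. Suppose also that each old coordinate enters at most $D$ factors. Take $u_{t,i}=\log(p_{t,i}/k_{t,i})$. Then (A2) holds if these functions have $C^s$ norm at most $1/(DK^D)$. No assumption on the growth of balls in the graph is needed.

If $\mathbb X$ is finite, functions on $\mathbb X$ extend to $[-1,1]$ by interpolation, and the smoothness conditions reduce to boundedness. For $m\ge|\mathbb X|$, Algorithm 1 is the assumed density filter that matches all marginals on $n$ coordinates.

### B. Heavy-tailed systems on $\mathbb R^d$

Consider a system of the form studied in [1]:

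$$x_{t+1,i}=f_i(x_{t,i})+\sum_jf_{ij}(x_{t,j})+\xi_{t,i},\qquad y_{t,i}=h_i(x_{t,i})+\epsilon_{t,i}.$$

Let all functions be measurable, with $|f_i|\le F_0$ and

$$\max_i\sum_j\big(\|f_{ij}\|_\infty+\|f_{ji}\|_\infty\big)\le\delta.$$

Let the noises and the initial coordinates be independent. The observation noises may have any densities. Let the $\xi_{t,i}$ and the $x_{0,i}$ have the Student density proportional to $(1+x^2)^{-(\nu+1)/2}$, where $\nu>0$.

Use the coordinate $z=(2/\pi)\arctan x$, and let $\lambda$ be the image of the noise law. Its density is proportional to $\cos^{\nu-1}(\pi z/2)$, so (1) holds. The logarithm of the density of the noise shifted by $b$ is

$$L(b,z)=-\frac{\nu+1}2\log\Big[\cos^2\frac{\pi z}2+\Big(\sin\frac{\pi z}2-b\cos\frac{\pi z}2\Big)^2\Big].$$

This function is real analytic on $\mathbb R\times[-1,1]$. Taking $\log k_i=L(f_i(x_i),z_i)$ gives (A1).

For $|b|\le F_0$ and $N\ge1$, the $N$th Taylor coefficient of $L$ in $b$ has $C^s$ norm at most $C^N$. Expand in powers of $\sum_jf_{ij}(x_j)$. This produces coupling terms with supports $\{i,j_1,\dots,j_N\}$, and the sum in (A2) is at most

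$$\sum_{N\ge1}(N+1)K^{N+1}(C\delta)^N .$$

It is at most one when $\delta$ is below a threshold depending only on $\nu$ and $F_0$. Theorem II.2 then applies to the filter that uses the power moments of $\arctan x_{t,i}$. This includes Cauchy noise, discontinuous dynamics, and networks in which every pair of coordinates interacts.

## VIII. Conclusion

Under (A1)–(A3), with sufficiently weak coupling, the maximum entropy moment filter converges exponentially in its order, with constants independent of dimension, time and observations. The proof rests on a dimension-free error bound for the maximum entropy moment problem, which also applies outside filtering.

The theorem counts moments and does not bound the arithmetic cost of computing them. It does not cover strong coupling, or Gaussian system noise on an unbounded state space. On a sparse graph, it remains open whether the same conclusion holds when only moments of nearby coordinates are matched. Such index sets are not defined by an additive grade, which Lemma IV.2 requires.
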